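# How Much Must Be Kept for Prior Swapping? A Classification for Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior swapping converts one stored inference result into posteriors under priors that are chosen later. We ask how large the stored result must be. We consider generalized linear models with a smooth convex loss $\psi$, covariates in the unit ball of $\mathbb R^d$, and parameters in a ball of fixed radius $R$. Cost is the exponent $\gamma$ such that about $n^\gamma\,\mathrm{poly}(d)$ bits suffice for every dataset of size $n$.

For arbitrary target priors, $\gamma=0$ if $\psi$ is a polynomial, and $\gamma=1$ otherwise. For Gaussian or log-concave target priors, the answer depends on the complex singularities of $\psi$. A loss that is not analytic on $(-R,R)$ has $\gamma=1$. A strongly convex, non-polynomial loss that is analytic on $[-R,R]$ has $\gamma=1/2$ if it extends to the complex disc of radius $R$, and $1/2<\gamma<1$ if it does not. Thus logistic regression has square-root cost exactly when $R\le\pi$. For these losses, the upper bound comes from one weighted subset of the data, computed in polynomial time and accurate for all log-concave priors at once.

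## 1 Introduction

A prior is often chosen, or changed, after the data have been processed. For example:

- An analyst repeats an inference under several priors to check its sensitivity.
- A later study supplies strong outside information or imposes constraints.
- The data are split among machines, and the likelihood of the other shards acts as an unknown prior for each shard.

Neiswanger and Xing (2017) proposed *prior swapping* for changes of prior. One runs inference under a convenient false prior and stores an approximation to the false posterior. One then multiplies it by the ratio of the target prior to the false prior. Their aim was accuracy under arbitrary target priors, using an approximation whose complexity does not grow with the sample size $n$. A finite-dimensional sufficient statistic achieves this. For other models, such as logistic regression, they suggested a fixed number of pseudo-observations followed by an importance sampling (IS) correction.

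This leaves a basic question: *for a given model, how much must be stored so that any later prior can be swapped in accurately?*

We study this question for generalized linear models with bounded covariates and parameters. We take the worst case over datasets and ignore polynomial factors in the dimension. The table gives the exponent of $n$ in the required number of bits. Its two middle rows concern strongly convex, non-polynomial losses that are analytic on $[-R,R]$.

| Loss $\psi$ | Gaussian or log-concave priors | All priors |
|---|---|---|
| Polynomial | $0$ | $0$ |
| Extends to the complex disc of radius $R$ | $1/2$ | $1$ |
| Does not extend to that disc | strictly between $1/2$ and $1$ | $1$ |
| Not analytic on $(-R,R)$ | $1$ | $1$ |

The lower bounds apply to every stored representation, including samples, variational parameters and pseudo-data. They can be read as a quantitative counterpart of the Pitman–Koopman–Darmois theorem: for a non-polynomial loss, the cost jumps to at least $\sqrt n$.

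Below, we review existing summaries, construct ours, and show that the construction also gives an exact Metropolis–Hastings correction. We then state the classification and apply it to standard models. All proofs are in the appendix.

## 2 Methodology

Let $n,d\ge2$, let $x_1,\dots,x_n\in\mathbb R^d$ satisfy $|x_i|\le1$, and let $\Theta=\{\theta:|\theta|\le R\}$. A prior $\pi$ on $\Theta$ has posterior

$$
p_\pi(d\theta)\propto e^{-F(\theta)}\,\pi(d\theta),\qquad F(\theta)=\sum_{i=1}^n\psi(x_i\cdot\theta).
$$

Throughout, $\psi$ is convex on $[-R,R]$ with a Lipschitz derivative.

Logistic regression has $\psi(t)=\log(1+e^t)$, and Poisson regression has $\psi(t)=e^t$. Their responses enter only through a log-linear factor. This factor is described by $d$ numbers and can be moved into the prior, so we omit it. Probit regression has $\psi=-\log\Phi$, with the labels $\pm1$ absorbed into the $x_i$.

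**Definition.** A *$B$-bit swapping scheme* for a class of priors consists of an encoder and a decoder. The encoder maps the data to $B$ bits. The decoder receives these bits and a prior $\pi$ from the class, and outputs a point of $\Theta$. For every dataset and every such $\pi$, the law of the output must be within total variation distance $1/10$ of $p_\pi$. Both maps are measurable, may share randomness, and may use unlimited computation.

Let $B(n,d)$ be the least possible number of bits. The *swapping exponent* of the class is

$$
\inf\{\gamma\ge0:\ \text{for some } C,\ B(n,d)\le Cd^Cn^\gamma\text{ for all }n,d\}.
$$

We write $\gamma_{\rm G}\le\gamma_{\rm LC}\le\gamma_{\rm all}$ for the exponents of three classes: isotropic Gaussians restricted to $\Theta$, all log-concave priors on $\Theta$, and all priors on $\Theta$. Each class is closed under log-linear tilts.

Any finite description of a false posterior is a possible encoding. Conversely, an approximation $\tilde F$ to $F$ gives the approximate false posterior $\pi_fe^{-\tilde F}$ for any false prior $\pi_f$. Swapping in $\pi$ then gives $\tilde p_\pi\propto\pi e^{-\tilde F}$.

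### 2.1 Existing Summaries and Prior Sensitivity

A natural first strategy is to approximate $F$ uniformly. The coresets of Huggins, Campbell and Broderick (2016) do so with relative error $\delta$. Karnin and Liberty (2019) obtain additive error $\delta n$ with $O(\sqrt d/\delta)$ points, for losses with a suitably convergent power series. To control a posterior through these guarantees, one needs $\delta$ of order $1/n$, and nothing is saved.

Polynomial approximate sufficient statistics (Huggins, Adams and Broderick, 2017) work well in fixed dimension. Uniform accuracy needs a degree that grows with $n$, however, so their number is not bounded by a fixed polynomial in $d$. Much smaller coresets can exist for a single given posterior; see Campbell (2024).

Among lower bounds, Munteanu et al. (2018) rule out strongly sublinear summaries of the logistic loss when the parameter is unbounded. Li, Wang and Woodruff (2021) prove sketching lower bounds for $|t|^p$, with an exception at even integers $p$. That is the closest precedent for our non-analytic case.

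Our starting point is that a log-concave prior only requires control of $\nabla F$, to accuracy about $\sqrt n$. A uniform subsample of size $k$ has gradient error of order $n/\sqrt k$, so it still needs $k$ of order $n$. A balanced subsample can have error of order $n/k$.

Several of our tools come from earlier work.

- Halving by vector balancing follows Phillips and Tai (2020) and Karnin and Liberty (2019).
- The inverse-linear kernel was used to approximate sigmoids by Shalev-Shwartz, Shamir and Sridharan (2011).
- Lower bounds through spherical harmonics follow Bourgain, Lindenstrauss and Milman (1989).
- Factorized acceptance tests appear in Michel, Kapfer and Krauth (2014) and Cornish et al. (2019).

### 2.2 Prior Swapping with Balanced Pseudo-Data

In this subsection, $\psi$ is analytic on $[-R,R]$, meaning holomorphic on a complex neighborhood of it, and $\psi''\ge\mu>0$ on $[-R,R]$.

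**Definition.** The *angle* of $\psi$ is the largest $a\in(0,\pi/4]$ such that $\psi$ extends holomorphically to the lens

$$
\{R\tanh w:\ |\operatorname{Im}w|<a\}.
$$

This lens is bounded by two circular arcs through $\pm R$ and $\pm iR\tan a$. For $a=\pi/4$ it is the open disc of radius $R$.

Call a number $c$ *admissible* if $\frac12-\frac{2a}\pi<c<\frac12$. We also call $c=0$ admissible if $\psi$ is holomorphic on a neighborhood of the closed disc. Each admissible $c$ comes with a constant $\rho>1$, supplied by Lemma A.1.

Put $H=\sum_ix_ix_i^\top$ and $\|u\|_H^2=u^\top Hu$. Let $z_i=H^{-1/2}x_i$, using the pseudo-inverse if needed. We discard points with $x_i=0$, since they do not affect any posterior.

> **Algorithm 1: Balanced pseudo-data.** Start with weights $w_i=1$. While the number $m$ of nonzero weights exceeds $k$:
>
> 1. Let $I$ index the $\lceil m/2\rceil$ surviving points with the smallest $w_i|z_i|$.
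> 2. Form vectors $(v_i)_{i\in I}$ with inner products
> $$\langle v_i,v_l\rangle=w_iw_l\left(\frac{z_i\cdot z_l}{1-x_i\cdot x_l/\rho^2}+\mathbf 1_{i=l}\,|z_i|^2\right).$$
> 3. Draw signs $(\sigma_i)_{i\in I}$ by the Gram–Schmidt walk of Bansal et al. (2018). Negate them all if fewer than half are $-1$.
> 4. Replace $w_i$ by $(1+\sigma_i)w_i$ for $i\in I$.
>
> Return $\tilde F(\theta)=\sum_iw_i\psi(x_i\cdot\theta)$.

The output is a weighted version of the pseudo-data family of Neiswanger and Xing. The algorithm runs in polynomial time and never sees a prior.

**Theorem 2.1.** *Let $c$ be admissible and $0<\varepsilon\le1$. There is a constant $C=C(\psi,R,c)$ such that Algorithm 1, run with*

$$
k=\Big\lceil\big(Cd\sqrt{n\log n}/\varepsilon\big)^{1/(1-c)}\Big\rceil,
$$

*has the following property on every dataset. With probability at least $1-1/n$, simultaneously for all log-concave priors $\pi$ on $\Theta$,*

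$$
\mathrm{TV}(\tilde p_\pi,p_\pi)\le\varepsilon,\qquad
\operatorname{Var}_{\tilde p_\pi}\!\left[\frac{dp_\pi}{d\tilde p_\pi}\right]\le e^{\varepsilon^2}-1.
$$

There is no assumption on the conditioning of the design or on agreement between the prior and the data.

**An exact correction.** An IS correction reads all $n$ observations for each sample. If the intermediate rounds of Algorithm 1 are kept, there is a cheaper alternative.

Let $F=F_0,F_1,\dots,F_J=\tilde F$ be the successive losses. Let $m_j$ be the number of terms in $F_j$, and put $e_j=F_{j+1}-F_j$. The event in Theorem 2.1 is that, for all $j<J$ and $\theta,\theta'\in\Theta$,

$$
|e_j(\theta)-e_j(\theta')|\le\ell_j\|\theta-\theta'\|_H,\qquad
\ell_j=C_0d\sqrt{n\log n}\;m_j^{c-1},\tag{1}
$$

where $C_0=C_0(\psi,R,c)$.

Given a proposal $\theta\to\theta'$, put $\Delta=\|\theta-\theta'\|_H$ and draw independent standard exponentials $E_j$. Accept if the move passes the Metropolis–Hastings test for $\tilde p_\pi$ and $e_j(\theta)-e_j(\theta')\le E_j$ for every $j$. By (1), test $j$ needs no evaluation when $E_j\ge\ell_j\Delta$.

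**Theorem 2.2.** *On the event (1), and for every prior density $\pi$, this chain is reversible for $p_\pi$. Its acceptance probability is at least $e^{-2\varepsilon\sqrt\mu\Delta}$ times that of full-data Metropolis–Hastings. The expected number of data points read in the step is at most*

$$
k+Cd\,n^{1/2+c}(\log n)^{3/2}\,\Delta .
$$

Steps on the scale of the likelihood's width have $\Delta=O(\sqrt d)$, so their cost is sublinear in $n$. Unlike control variates centered at a mode, this preprocessing is valid on all of $\Theta$.

### 2.3 The Cost of Prior Swapping

We now state the main result.

**Theorem 2.3.** *Let $\psi$ be convex on $[-R,R]$ with a Lipschitz derivative.*

1. *If $\psi$ is a polynomial, then $\gamma_{\rm all}=0$. Otherwise $\gamma_{\rm all}=1$, even if only two-point priors are allowed.*
2. *If $\psi$ is not real-analytic on $(-R,R)$, then $\gamma_{\rm G}=\gamma_{\rm LC}=1$.*
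3. *Suppose $\psi$ is analytic on $[-R,R]$, has $\psi''>0$ there, and is not a polynomial. Let $a$ be its angle. If $a=\pi/4$, then $\gamma_{\rm G}=\gamma_{\rm LC}=1/2$. If $a<\pi/4$, then*
$$
\frac12<\gamma_{\rm G}\le\gamma_{\rm LC}\le\frac{\pi}{\pi+4a}<1 .
$$

The lower bounds have three steps. A scheme for Gaussian priors lets us estimate $\nabla F$ to accuracy about $\sqrt n$. A dataset can encode about one bit in each spherical harmonic that the loss transmits above that accuracy. A small summary therefore forces the harmonic coefficients of $\psi'$ to decay in every dimension at once, and this decay forces analytic continuation.

Neiswanger and Xing show, under a Lipschitz assumption, that their IS weights are bounded for any number of pseudo-observations. That bound may grow exponentially with $n$. Below the square-root threshold, very large weights cannot be avoided.

**Corollary 2.3.1.** *Let $\psi$ be non-polynomial, and fix $C>0$ and $0<\delta<1/2$. For some $n$ and $d$ there is a dataset with the following property. For every*

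$$
\tilde F(\theta)=\frac nk\sum_{j=1}^k\psi(\alpha_j\cdot\theta),\qquad |\alpha_j|\le1,\quad k\le Cd^Cn^{1/2-\delta},
$$

*some Gaussian prior on $\Theta$ gives IS weights $dp_\pi/d\tilde p_\pi$ whose second moment under $\tilde p_\pi$ exceeds $\exp(n^\delta)$.*

## 3 Results for Standard Models

**Linear and Poisson regression.** Linear regression has a quadratic loss, so every exponent is zero. The Poisson loss is entire. For every fixed $R$, $O(d\sqrt{n\log n}/\varepsilon)$ weighted points therefore serve all log-concave priors, and the exponent $1/2$ is optimal.

**Logistic regression.** The loss is holomorphic off the rays $\{iy:|y|\ge\pi\}$ and is singular at $\pm i\pi$. Its angle is $\min\{\pi/4,\arctan(\pi/R)\}$. Hence

$$
\gamma_{\rm G}=\gamma_{\rm LC}=\tfrac12\quad\text{if and only if}\quad R\le\pi.
$$

The upper bound is below $0.59$ at $R=5$ and below $0.73$ at $R=10$. Both exponents tend to $1$ as $R\to\infty$ (Appendix C.4).

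**Piecewise-defined losses.** The squared hinge loss, and a Huber loss with a breakpoint in $(-R,R)$, have exponent $1$ already for Gaussian priors.

## 4 Conclusion

For the models studied here, a summary of size $n^{o(1)}\mathrm{poly}(d)$ supports all Gaussian priors only when the loss is a polynomial. For strongly convex analytic losses, a sublinear summary still serves every log-concave prior.

We have not found the exact exponent when $a<\pi/4$. Our lower bounds concern storage, so they do not limit the running time of a method with random access to all the data. They also use priors that can be as informative as the data, and do not rule out small summaries for weak priors.

---

# Appendix

We rescale so that $R=1$, replacing $\psi(t)$ by $\psi(Rt)$. Constants $C$ may change from line to line. They do not depend on $n$, $d$ or the data.

## A Details on Approximating the Loss

**Lemma A.1.** *For admissible $c$ there are $\rho>1$ and $C$ such that, for every $m\ge1$, some real power series $h(t)=\sum_jh_jt^j$ satisfies*

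$$
\sum_jh_j^2\rho^{2j}\le Cm^{2c},\qquad \sup_{[-1,1]}|\psi'-h|\le Cm^{c-1/2}.
$$

*Proof.* If $c=0$, take $h=\psi'$. Otherwise put $a'=\frac\pi4(1-2c)<a$. The closed lens of angle $a'$ lies in the open lens of angle $a$, apart from the points $\pm1$, where $\psi$ is also analytic. So for some $\rho>1$, the function $G(w)=\psi'(\rho\tanh w)$ is bounded and holomorphic on $|\operatorname{Im}w|\le a'$.

Choose $\kappa$ whose Fourier transform is smooth, is supported in $[-1,1]$, and has integer translates summing to one. Then $\kappa$ is entire and decays rapidly in every horizontal strip. Define

$$
G_j(w)=\int_{\mathbb R}G(u)\,e^{ij(w-u)}\kappa(w-u)\,du,\qquad j\in\mathbb Z.
$$

Moving the contour to $\operatorname{Im}u=-a'\operatorname{sgn}j$ gives

$$
|G_j(w)|\le Ce^{-|j|(a'-|\operatorname{Im}w|)}\qquad(|\operatorname{Im}w|\le\pi/4).
$$

On $\mathbb R$, the series $\sum_jG_j$ converges to $G$ as a distribution, and by this bound it converges uniformly.

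Truncate it at $|j|\le\lceil\frac2\pi\log m\rceil$. The truncated sum is within $Cm^{c-1/2}$ of $G$ on $\mathbb R$. On $|\operatorname{Im}w|\le\pi/4$ it is bounded by $Cm^c$. Substituting $w=\operatorname{artanh}(t/\rho)$ gives a holomorphic function on $|t|<\rho$ with the same bound. Parseval's identity bounds its coefficients, and we take their real parts. ∎

## B Proofs of the Upper Bounds

We use two published facts.

- **Vector balancing** (Bansal et al., 2018). Given vectors of norm at most $V$, the Gram–Schmidt walk produces signs in polynomial time such that $\mathbb E\exp\langle q,\sum_i\sigma_iv_i\rangle\le\exp(20V^2|q|^2)$ for all $q$.
- **Concentration** (see Bakry et al., 2014). If a probability measure is $e^{-|u|^2/2}$ times a log-concave measure, then every $\varepsilon$-Lipschitz $g$ satisfies $\mathbb Ee^{g-\mathbb Eg}\le e^{\varepsilon^2/2}$.

**Proof of Theorem 2.1.** Let $W=\sum_iw_i|z_i|$. Since $\sum_i|z_i|^2\le d$, initially $W\le\sqrt{nd}$. Each round removes at least a quarter of the points.

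Condition on the past, and consider a round with $m$ points. Every $i\in I$ has $w_i|z_i|\le2W/m$. Put $\phi(x)=\bigoplus_{j\ge0}\rho^{-j}x^{\otimes j}$, and let $(\mathbf u_i)$ be orthonormal vectors. The vectors in step 2 can be realized as

$$
v_i=\big(w_i\,\phi(x_i)\otimes z_i,\ \ w_i|z_i|\,\mathbf u_i\big),\qquad |v_i|\le CW/m.
$$

Take $h$ from Lemma A.1. For $\theta\in\Theta$ and a unit vector $u$, define

$$
q=\left(\Big(\bigoplus_jh_j\rho^j\theta^{\otimes j}\Big)\otimes u,\ \ \sum_{i\in I}(\psi'-h)(x_i\cdot\theta)\,\frac{z_i\cdot u}{|z_i|}\,\mathbf u_i\right).
$$

Then $|q|\le Cm^c$ and $\langle q,v_i\rangle=w_i\psi'(x_i\cdot\theta)\,z_i\cdot u$.

Apply vector balancing, with a union bound over a $1/n$-net of $\theta$ and a $1/2$-net of $u$. There are at most $(15n)^d$ pairs. Passing from the first net to all $\theta$ costs $CW/n$, and passing from the second to all $u$ costs a factor of two. Also apply vector balancing with $q=(0,\sum_{i\in I}\mathbf u_i)$. With probability at least $1-n^{-3}$, we obtain

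$$
\sup_\theta\Big|\sum_{i\in I}\sigma_iw_i\psi'(x_i\cdot\theta)z_i\Big|\le CWm^{c-1}\sqrt{d\log n},
\qquad
\Big|\sum_{i\in I}\sigma_iw_i|z_i|\Big|\le CW\sqrt{\frac{\log n}m}.\tag{2}
$$

Negating all signs preserves both bounds. With probability at least $1-1/n$, they hold in every round.

The second sum in (2) is the change in $W$. The sizes $m_j$ decrease geometrically and exceed $k\ge C\log n$. So $W\le2\sqrt{nd}$ throughout, if the constant in $k$ is large enough.

Since $x_i\cdot(\theta-\theta')=z_i\cdot H^{1/2}(\theta-\theta')$, integrating the first bound along a segment proves (1). Summing a geometric series gives

$$
\sum_j\ell_j\le Cd\sqrt{n\log n}\;k^{c-1}\le\varepsilon\sqrt\mu.\tag{3}
$$

Thus $e=\tilde F-F$ is an $\varepsilon$-Lipschitz function of $u=\sqrt\mu H^{1/2}\theta$.

Now let $\pi$ be log-concave. The function $F-\frac\mu2\|\cdot\|_H^2$ is convex, and linear images preserve log-concavity. Under $p_\pi$, the law of $u$ is therefore $e^{-|u|^2/2}$ times a log-concave measure. Concentration gives

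$$
\mathbb E_{\tilde p_\pi}\Big[\Big(\frac{dp_\pi}{d\tilde p_\pi}\Big)^2\Big]
=\mathbb E_{p_\pi}[\exp(e)]\;\mathbb E_{p_\pi}[\exp(-e)]\le\exp(\varepsilon^2).
$$

Finally, $\mathrm{TV}\le\frac12\sqrt{\exp(\varepsilon^2)-1}\le\varepsilon$. ∎

**Proof of Theorem 2.2.** Test $j$ passes with probability $\min\{1,\exp(e_j(\theta')-e_j(\theta))\}$. The ratio of its forward and reverse probabilities is $\exp(e_j(\the') -e_j(\theta))$. Since $p_\pi\propto\tilde p_\pi\prod_j\exp(e_j)$, detailed balance follows.

By (1) and (3), the extra tests all pass with probability at least $e^{-\varepsilon\sqrt\mu\Delta}$. Replacing $p_\pi$ by $\tilde p_\pi$ in the first test loses at most the same factor.

Test $j$ is evaluated with probability at most $\ell_j\Delta$, and it reads at most $m_j$ points. Summing $m_j\ell_j\Delta$ over the $O(\log n)$ rounds proves the cost bound. ∎

**Upper bounds in Theorem 2.3.** Changing a total loss by at most $1/100$ uniformly changes every posterior by at most $1/20$ in total variation. Rounding all data toward zero to $O(\log(nd))$ bits per coordinate therefore shows $\gamma_{\rm all}\le1$. If $\psi$ is a polynomial, rounding the $d^{O(1)}$ coefficients of $F$ shows $\gamma_{\rm all}=0$.

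For part 3, choose a successful output of Algorithm 1 with $\varepsilon=1/20$. Its nonzero weights are powers of two of size $n^{O(1)}$. After rounding, it takes $O(kd\log(nd))$ bits. Hence $\gamma_{\rm LC}\le1/(2(1-c))$. Letting $c\downarrow\frac12-\frac{2a}\pi$ gives $\gamma_{\rm LC}\le\pi/(\pi+4a)$. ∎

## C Proofs of the Lower Bounds

### C.1 A swapping scheme determines the loss

Let $L\ge1$ bound both $|\psi'|$ and its Lipschitz constant.

**Lemma C.1.** *Fix $0<\eta<1$. From $O(\log^2n)$ independent encodings of a dataset, one can construct the following estimates for all $\theta$ with $|\theta|\le1-\eta$.*

1. *A scheme for Gaussian priors gives an estimate of $\nabla F(\theta)$ with mean squared error at most $Cdn$.*
2. *A scheme for two-point priors gives an estimate of $F(\theta)-F(0)$ with mean squared error at most $C$.*

*Proof.* For part 1, put $\Lambda=4Ln/\eta$. Given a current estimate $v$ with $|v|\le Ln$, use the Gaussian prior

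$$
\pi(du)\propto\exp\big(v\cdot u-\tfrac\Lambda2|u-\theta|^2\big)\,du\quad\text{on }\Theta.
$$

Let $u^*$ be the posterior mode. Strong convexity gives $\Lambda|u^*-\theta|\le|v-\nabla F(\theta)|\le2Ln$, so $u^*$ is an interior point. Consequently $v-\Lambda(u^*-\theta)=\nabla F(u^*)$, and

$$
|v-\Lambda(u^*-\theta)-\nabla F(\theta)|\le Ln|u^*-\theta|\le\tfrac14|v-\nabla F(\theta)|.\tag{4}
$$

Write the posterior density as proportional to $e^{-U}$. Integration by parts on the ball gives

$$
\Lambda\,\mathbb E|u-u^*|^2\le\mathbb E[(u-u^*)\cdot\nabla U(u)]\le d.
$$

A decoded draw therefore lies within $r_0=\sqrt{10d/\Lambda}$ of $u^*$ with probability at least $0.8$.

Use $O(\log n)$ fresh encodings. Select a draw $\hat u$ within $2r_0$ of more than half of the draws, or any draw if there is none. With probability at least $1-n^{-3}$, we have $|\hat u-u^*|\le3r_0$.

Replace $v$ by the projection of $v-\Lambda(\hat u-\theta)$ onto the ball of radius $Ln$. By (4), the new error is at most a quarter of the old error plus $3\Lambda r_0$. Start from $v=0$ and repeat $\lceil\log_2n\rceil$ times. The final error is at most $C\sqrt{dn}$ with probability at least $1-n^{-2}$, and it is always at most $2Ln$.

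For part 2, the case $\theta=0$ is trivial. Otherwise use the prior on $\{0,\theta\}$ with log-odds $v$. Its posterior log-odds are $v-(F(\theta)-F(0))$. Whenever these exceed $2$ in absolute value, the majority of $O(\log n)$ decoded draws identifies their sign with probability at least $1-n^{-3}$. Bisection on $[-Ln,Ln]$ gives error at most $3$ with probability $1-O(n^{-2})$. The error is always at most $2Ln$. ∎

### C.2 Encoding information in spherical harmonics

We recall some standard facts (Müller, 1966). For $d\ge3$, give $S^{d-1}$ the uniform probability measure. Let $\omega_d(t)\propto(1-t^2)^{(d-3)/2}$ be the density of one coordinate.

Let $m=m_{d,D}$ be the dimension of the degree-$D$ spherical harmonics, and let $Y=(Y_1,\dots,Y_m)$ be a real orthonormal basis. Then

$$
|Y(\xi)|^2=m,\qquad \binom{D+d-2}D\le m\le2^{D+d}.
$$

Let $P_{d,D}$ be the Gegenbauer polynomial normalized by $P_{d,D}(1)=1$. For continuous $f$ on $[-1,1]$, put $\lambda_{d,D}=\int fP_{d,D}\,\omega_d$. The Funk–Hecke formula states that

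$$
\int f(\xi\cdot\zeta)Y(\zeta)\,d\zeta=\lambda_{d,D}Y(\xi).
$$

Moreover, $f=\sum_Dm_{d,D}\lambda_{d,D}P_{d,D}$ in $L^2(\omega_d)$. The terms are orthogonal, with squared norms $m_{d,D}\lambda_{d,D}^2$.

Fix $t_0$ and $r>0$ with $|t_0|+r<1$. Set

$$
f(t)=\begin{cases}\psi'(t_0+rt)&\text{for Gaussian priors},\\ \psi(t_0+rt)&\text{for two-point priors}.\end{cases}\tag{5}
$$

**Lemma C.2.** *There is a constant $C$ with the following property. Suppose $D\ge1$ and $n\ge m_{d,D}$. Suppose also that $|\lambda_{d,D}|\ge C\sqrt{d/n}$ in the Gaussian case, or $|\lambda_{d,D}|\ge C/n$ in the two-point case. Then every $B$-bit scheme for $n$ points in dimension $d+1$ satisfies*

$$
m_{d,D}\le C(1+B)\log^2n.
$$

*Proof.* Draw $b\sim\mathcal N(0,I_m)$ and independent uniform points $\xi_1,\dots,\xi_n\in S^{d-1}$. Let $\chi_i=\mathbf 1\{b\cdot Y(\xi_i)>0\}$. Define the data and the query points by

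$$
x_i=\big(\sqrt{1-r},\ \sqrt r\,\chi_i\xi_i\big),\qquad
\theta_\zeta=\big(t_0/\sqrt{1-r},\ \sqrt r\,\zeta\big),\quad\zeta\in S^{d-1}.
$$

Then $|x_i|\le1$, and $|\theta_\zeta|$ is a constant less than one. Put

$$
G(\zeta)=\sum_if(\chi_i\,\xi_i\cdot\zeta).
$$

In the Gaussian case, the first coordinate of $\nabla F(\theta_\zeta)$ is $\sqrt{1-r}\,G(\zeta)$. In the two-point case, $F(\theta_\zeta)=G(\zeta)$ and $F(0)$ is known. Either way, Lemma C.1 gives an estimate $\hat G$ from $N=O(B\log^2n)$ bits.

Terms with $\chi_i=0$ are constant in $\zeta$, so Funk–Hecke gives

$$
v:=\frac1{n\lambda_{d,D}}\int GY=\frac1n\sum_i\chi_iY(\xi_i).
$$

Define $\hat v$ in the same way from $\hat G$. By Bessel's inequality and the assumption on $\lambda_{d,D}$, we have $\mathbb E|\hat v-v|^2\le1/100$ when $C$ is large enough.

For fixed $\xi$, the variable $b\cdot Y(\xi)$ is $\mathcal N(0,m)$. Hence $\mathbb E[b\cdot v]=\sqrt{m/(2\pi)}$. Given $b$, the mean of $v$ has norm at most one by Bessel's inequality, and its total variance is at most $m/n\le1$. It follows that

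$$
\mathbb E[b\cdot\hat v]\ge\tfrac14\sqrt m,\qquad \mathbb E|\hat v|^2\le4.
$$

Now fix the shared randomness and the decoder's coins, which are independent of $b$. Then $\hat v$ takes at most $2^N$ values. For unit vectors $u_1,\dots,u_{2^N}$, Jensen's inequality and $\mathbb Ee^{(b\cdot u_j)^2/4}=\sqrt2$ give

$$
\mathbb E\max_j(b\cdot u_j)^2\le4(N+1).
$$

By Cauchy–Schwarz, $\frac14\sqrt m\le4\sqrt{N+1}$. ∎

Say that $f$ *has decay $s$* if, for some $C$,

$$
|\lambda_{d,D}|\le Cd^Cm_{d,D}^{-s}\qquad\text{for all }d\ge3,\ D\ge0.
$$

**Lemma C.3.** *Suppose the swapping exponent is less than some $\gamma<1$. Then the function in (5) has decay $1/(2\gamma)$ in the Gaussian case, and decay $1/\gamma$ in the two-point case.*

*Proof.* For some $K$, the right side of the conclusion of Lemma C.2 is at most $Kd^Kn^\gamma$. Choose

$$
n=\big\lfloor(m/(2Kd^K))^{1/\gamma}\big\rfloor,
$$

so that this conclusion fails. If $n\ge m$, the hypothesis on $\lambda_{d,D}$ must fail, which gives the stated decay. If $n<m$, then $m\le Cd^C$ because $\gamma<1$. In that case $|\lambda_{d,D}|\le\|f\|_\infty$ suffices. ∎

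### C.3 Decay forces analytic continuation

**Lemma C.4.** *Let $f$ be continuous on $[-1,1]$.*

1. *If $f$ has decay $s>1/2$, then near $0$ it agrees with a function holomorphic on a disc centered at $0$ whose radius depends only on $s$.*
2. *If $f$ has decay $s$ for every $s<1$, that function extends holomorphically to the open unit disc.*
3. *If $f\in C^\infty[-1,1]$ has decay $s>1$, then $f^{(D)}(0)=0$ for all large $D$.*

*Proof.* **Part 1.** Fix $0<\eta\le1/2$, put $\tau=2s-1>0$, and define

$$
S_d=\sum_{D\le\eta d}m_{d,D}\lambda_{d,D}P_{d,D}.
$$

Let $l=\lceil4/\tau\rceil$. For large $d$ and $D>\eta d$, the binomial lower bound gives both $m_{d,D}\ge2^{\eta d}$ and $m_{d,D}\ge D^l/l!$. Therefore

$$
\|f-S_d\|_{L^2(\omega_d)}^2\le Cd^C\sum_{D>\eta d}m_{d,D}^{-\tau}\le Cd^C2^{-\tau\eta d/2}.
$$

On $I=[-t_1,t_1]$ we have $\omega_d\ge\frac12(1-t_1^2)^{d/2}$. Choose $t_1>0$ small enough in terms of $\tau\eta$. Then $S_d\to f$ geometrically in $L^2(I)$.

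A polynomial $Q$ of degree at most $d$ satisfies $\sup_I|Q|\le C_Id\,\|Q\|_{L^2(I)}$. Thus, for some $\beta>0$ depending only on $\tau\eta$,

$$
\sup_I|S_{d+1}-S_d|\le Ce^{-\beta d}.\tag{6}
$$

By Bernstein's lemma, $|Q|\le e^{\beta d/2}\sup_I|Q|$ inside the Bernstein ellipse of $I$ with parameter $e^{\beta/2}$. So $S_d$ converges uniformly there to a holomorphic extension of $f|_I$. Taking $\eta=1/2$ proves part 1.

**Part 2.** Fix $0<r_1<1$ and take $\eta=(1-r_1)^2/5$. The argument above, with $s=3/4$, gives (6) on an interval $I$ inside $|z|<r_1$.

Laplace's formula states that

$$
P_{d,D}(z)=\mathbb E\big(z+i\sqrt{1-z^2}\,U\big)^D,
$$

where $U$ is one coordinate of a uniform point on $S^{d-2}$. We have $\Pr(|U|>u)\le2e^{-(d-1)u^2/2}$. For $|z|\le r_1$ and $D\le\eta d$, this gives

$$
|P_{d,D}(z)|\le\mathbb E(r_1+\sqrt2|U|)^D\le1+2\cdot3^{\eta d}e^{-(d-1)(1-r_1)^2/4}\le C.
$$

In this range $m_{d,D}\le4^d$. Hence, for every $s<1$,

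$$
\sup_{|z|\le r_1}|S_d(z)|\le C_sd^{C_s}4^{(1-s)d}.
$$

This supremum is therefore at most $e^{o(d)}$.

Apply the two-constants theorem to $S_{d+1}-S_d$ on $\{|z|<r_1\}\setminus I$. On each compact subset of the disc, the harmonic measure of $I$ is at least some $\kappa_0>0$. Together with (6), this gives $|S_{d+1}-S_d|\le e^{-\beta\kappa_0d+o(d)}$ on that subset. So $S_d$ converges locally uniformly on $|z|<r_1$. Let $r_1\uparrow1$.

**Part 3.** Rodrigues' formula gives

$$
\lambda_{d,D}=\frac{\int f^{(D)}\,\omega_{d+2D}}{d(d+2)\cdots(d+2D-2)}.
$$

Thus $d^D\lambda_{d,D}\to f^{(D)}(0)$ as $d\to\infty$ with $D$ fixed. Since $m_{d,D}\ge(d-1)^D/D!$, decay $s$ implies $d^D|\lambda_{d,D}|=O(d^{C-(s-1)D})$. The limit is zero whenever $D>C/(s-1)$. ∎

### C.4 Completing the proofs

**Lower bounds in Theorem 2.3.** Suppose $\gamma_{\rm G}<1$. Lemmas C.3 and C.4(1), applied at each $t_0\in(-1,1)$, show that $\psi$ is real-analytic on $(-1,1)$. This proves part 2.

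Suppose $\gamma_{\rm G}\le1/2$. For each $r<1$, the function $\psi'(rt)$ has every decay $s<1$. By Lemma C.4(2) and the real-analyticity just proved, $\psi$ extends to the open unit disc. So $a<\pi/4$ implies $\gamma_{\rm G}>1/2$.

Suppose $\gamma_{\rm G}<1/2$. Then $\psi'(t/2)$ is smooth and has some decay $s>1$. By Lemma C.4(3) and real-analyticity, $\psi$ is a polynomial. This completes part 3.

Finally, suppose the exponent for two-point priors is less than one. Then every $\psi(t_0+rt)$ has some decay $s>1$. Lemma C.4(1) gives real-analyticity, and Lemma C.4(3) shows that $\psi$ is a polynomial. This proves part 1. ∎

**The logistic limit.** If $\gamma_{\rm G}<\gamma<1$ at radius $R$, then $t\mapsto(1+e^{-Rt/2})^{-1}$ has decay $1/(2\gamma)$. By Lemma C.4(1), it is holomorphic on a disc about $0$ whose radius depends only on $\gamma$. It has a pole at $2\pi i/R$, so $R$ is bounded in terms of $\gamma$. Hence $\gamma_{\rm G}\to1$ as $R\to\infty$. ∎

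**Proof of Corollary 2.3.1.** Suppose instead that every dataset has such an $\tilde F$ with second moment at most $\exp(n^\delta)$ for all Gaussian priors.

Consider a prior used in Lemma C.1, and let $A$ be the ball of radius $r_0$ about $u^*$. Since $p_\pi(A)\ge0.9$, Cauchy–Schwarz gives $\tilde p_\pi(A)\ge0.8\exp(-n^\delta)$.

The measure $\tilde p_\pi$ is $\Lambda$-strongly log-concave. By concentration of $|u-u^*|$, a draw from it lies within $C\sqrt{(d+n^\delta)/\Lambda}$ of $u^*$ with probability at least $0.9$. After rounding the $\alpha_j$ to $O(\log(nd))$ bits per coordinate, this probability is at least $0.8$. The proof of Lemma C.1 now applies, with mean squared error $Cdn^{1+\delta}$.

Lemma C.2 then holds with threshold $C\sqrt d\,n^{-(1-\delta)/2}$. Choose $\gamma$ with $1/2-\delta<\gamma<(1-\delta)/2$. The proof of Lemma C.3 gives decay $(1-\delta)/(2\gamma)>1$ for every $\psi'(t_0+rt)$. By Lemma C.4, $\psi$ is a polynomial, which is a contradiction. ∎
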